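# CLOSING THE DUALITY GAP OF QUADRATIC PROGRAMS ALONG A STEEPEST ASCENT CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a feasible quadratic program with $m$ quadratic constraints, and assume only that the Hessian of the Lagrangian is positive definite for some multiplier. The dual function is defined as the stationary value of the Lagrangian, also where the Hessian is indefinite. We prove that, from every multiplier at which the Lagrangian is bounded below, some branch of the projected steepest ascent flow of this function climbs continuously to the global optimal value. Along it the Hessian has at most $m-1$ negative eigenvalues. For the Celis–Dennis–Tapia (CDT) subproblem with a strictly feasible point and a duality gap, a curve started at the dual maximizer does not branch again below the optimal value, and that value is given by a minimax formula over rays. The results are structural, and no complexity bound is claimed.

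*Mathematics subject classification:* 90C20, 90C26, 90C46, 65K10.
*Key words:* The CDT subproblem, Dual function, Duality gap, Hard case, Global solution.

## 1. Introduction

We study the problem

$$\min_{d\in R^n}\ \Phi(d)\qquad \text{s.t.}\quad q(d)=(q_1(d),\dots,q_m(d))^T\in\Lambda^\circ, \tag{1.1}$$

where $\Phi,q_1,\dots,q_m$ are polynomials of degree at most two, $m\ge1$, and $\Lambda^\circ$ is the polar of a closed convex cone $\Lambda\subset R^m$. Inequalities $q_i\le0$ correspond to $\Lambda=R^m_+$ and equations to $\Lambda=R^m$. The optimal value is denoted by $\Phi^*$, and $\|\cdot\|$ is the Euclidean norm. The leading example is the trust region subproblem of Celis, Dennis & Tapia [8], where $\Lambda=R^2_+$ and

$$q_1(d)=\tfrac12(\|d\|^2-\Delta^2),\qquad q_2(d)=\tfrac12(\|A^Td+c\|^2-\xi^2). \tag{1.2}$$

Let $L(d,\lambda)=\Phi(d)+\lambda^Tq(d)$, and let $H(\lambda)$ be its Hessian in $d$. All stationary points of $L(\cdot,\lambda)$ give the same value, which is the dual function $\Psi(\lambda)$.

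With a single ball constraint, maximizing $\Psi$ where $H$ is positive semi-definite solves the problem (Moré & Sorensen [14]). The same holds for the strictly convex CDT subproblem (Yuan [21], Zhang [23]), but in general there is a duality gap. Yuan [20] showed that one negative eigenvalue of $H$ must be allowed for the CDT subproblem and that one is enough. Chen & Yuan [10, 11] and Ai & Zhang [2] located the multipliers and characterized the gap. Li & Yuan [13] proposed to maximize $\Psi$ first, and then to continue from the maximizer into the indefinite region. Their second stage found the global solution in all their tests, but they could not guarantee this. Later work on the CDT subproblem has turned to real algebraic geometry [5], two-parameter eigenvalue problems [18] and stronger relaxations [7].

The proposal of [13] raises a basic question. Does the dual function, followed beyond the convex region, lead to the global solution at all? It has poles, and the optimal multiplier might lie behind one of them, or behind a ridge higher than $\Phi^*$.

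We show that it does lead there, for any number of constraints. Suppose that (1.1) is feasible and that $H(\tilde\lambda)$ is positive definite for some $\tilde\lambda\in\Lambda$. Consider the classical dual ascent system of Arrow, Hurwicz & Uzawa [4],

$$\nabla_dL(d,\lambda)=0,\qquad \dot\lambda=\text{projection of }q(d)\text{ onto the tangent cone of }\Lambda\text{ at }\lambda, \tag{1.3}$$

without requiring that $d$ minimize $L$. Start at any $\lambda^0\in\Lambda$ for which $L(\cdot,\lambda^0)$ is bounded below. Then

$$\Phi^*=\min\Big\{\lim_{s\to\infty}\Psi(\lambda(s))\ \Big|\ \lambda(\cdot)\text{ solves (1.3) on }[0,\infty),\ \lambda(0)=\lambda^0\Big\}, \tag{1.4}$$

and the minimum is attained by a curve on which $H$ has at most $m-1$ negative eigenvalues. No constraint qualification or genericity is needed. For $m=1$ this is the strong duality behind the S-lemma [15]. For $m=2$ the curve lies in exactly the search region of [13].

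The system (1.3) can branch only in the hard case, where $H(\lambda)$ is singular and $L(\cdot,\lambda)$ still has stationary points. So the whole difficulty of (1.1) lies in the choice of exits from hard cases. Our theorem does not say which exits to take. An efficient general rule cannot be expected, because Boolean quadratic programs satisfy the assumption.

Known duals without a gap, such as those of Rockafellar [17] and Lasserre [12], change the Lagrangian. Here it is unchanged. The function $\Psi$ for general $m$ is treated by Zălinescu [22]. Topological methods have been applied to quadratic inequalities by Agrachev & Lerario [1], and to hidden convexity by Chandrasekaran et al. [9].

The work closest to our method is that of Schecter & Xu [19]. They take a fast–slow limit of the gradient flow of a Lagrangian, for one equation and generic functions on a compact manifold, and their limit orbits contain jumps. We use the same scaling, together with a linking argument [16] and De Giorgi's energy characterization of gradient flows [3]. To our knowledge, (1.4) is new even for the CDT subproblem.

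Section 2 collects basic facts, and Section 3 studies $\Psi$ along curves. The main theorem is proved in Section 4, and convergence of the multipliers in Section 5. Section 6 treats the CDT subproblem, and Section 7 gives two examples.

## 2. Some Basic Results

We write

$$D(\lambda)=\{d\mid\nabla_dL(d,\lambda)=0\},\qquad \Omega_j=\{\lambda\in\Lambda\mid H(\lambda)\text{ has exactly }j\text{ negative eigenvalues}\}.$$

If $D(\lambda)\neq\emptyset$, then $\Psi(\lambda)=L(d,\lambda)$ for any $d\in D(\lambda)$. Otherwise $\Psi(\lambda)$ is undefined.

The normal cone of $\Lambda$ at $\lambda$ is $N(\lambda)=\{\nu\in\Lambda^\circ\mid\nu^T\lambda=0\}$. Let $r(d,\lambda)$ be the projection of $q(d)$ onto the tangent cone. For $\Lambda=R^m_+$ we have $r_i=q_i$ if $\lambda_i>0$, and $r_i=\max\{q_i,0\}$ otherwise. In general $q-r\in N(\lambda)$ and $\|r\|=\operatorname{dist}(q,N(\lambda))$. Hence

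$$\lambda^Tq=\lambda^Tr,\qquad \operatorname{dist}(q,\Lambda^\circ)\le\|r\|,\qquad(\mu-\lambda)^Tq\le(\mu-\lambda)^Tr\quad(\mu\in\Lambda). \tag{2.1}$$

Since $N$ has a closed graph, $\|r\|$ is lower semicontinuous. The KKT conditions read $d\in D(\lambda)$, $r(d,\lambda)=0$. They imply that $d$ is feasible and $\Psi(\lambda)=\Phi(d)$.

Put $\hat d=(1,d^T)^T$, and write $L(d,\lambda)=\hat d^TM(\lambda)\hat d$ with $M(\lambda)=M_0+\sum\lambda_iM_i$ symmetric. For $d\in D(\lambda)$ we have

$$M(\lambda)\hat d=(\Psi(\lambda),0,\dots,0)^T. \tag{2.2}$$

Therefore, if $d\in D(\lambda)$ and $d'\in D(\lambda')$,

$$\Psi(\lambda)-\Psi(\lambda')=\sum_{i=1}^m(\lambda_i-\lambda_i')\,\hat d^TM_i\hat d'. \tag{2.3}$$

The following is assumed throughout.

**Assumption 2.1.** *There is $\tilde\lambda\in\Lambda$ such that $H(\tilde\lambda)$ is positive definite.*

It holds whenever one constraint is a ball. Since $L(\cdot,\tilde\lambda)\le\Phi$ on the feasible set, a feasible problem has a global solution.

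**Lemma 2.2.**

a) *For $\lambda$ in a bounded subset of $\Lambda$ and $d\in D(\lambda)$, we have $\|\hat d\|^2\le C(1+\|r(d,\lambda)\|)$.*

b) *Let $\lambda_j\in\Lambda$ and $d_j\in D(\lambda_j)$. Suppose that $\Psi(\lambda_j)$ is bounded above and $(1+\|\lambda_j\|)\|r(d_j,\lambda_j)\|\to0$. Then $\{d_j\}$ is bounded, its cluster points are feasible, and $\Phi(d_j)-\Psi(\lambda_j)\to0$.*

*Proof.* By Assumption 2.1 and (2.1), there are constants $c_1,c_2>0$ with

$$c_1\|\hat d\|^2-c_2\le L(d,\tilde\lambda)\le\Psi(\lambda)+\|\tilde\lambda-\lambda\|\,\|r\|.$$

For bounded $\lambda$, (2.2) gives $\Psi(\lambda)\le C\|\hat d\|$, and a) follows. In b) the right side is bounded above, so $\{d_j\}$ is bounded. The other statements follow from (2.1). ∎

## 3. Dual Function

The function $\Psi$ is in general discontinuous at a hard case. It nevertheless behaves well along curves of finite energy.

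**Lemma 3.1.** *Let $\lambda:[0,S]\to\Lambda$ be absolutely continuous with $\dot\lambda\in L^2$, and let $\sigma\in L^2$. Suppose that for almost every $s$ there is $d(s)\in D(\lambda(s))$ with $\|r(d(s),\lambda(s))\|\le\sigma(s)$. Then $\psi(s)=\Psi(\lambda(s))$ is defined for every $s$ and is absolutely continuous. For almost every $s$,*

$$\dot\psi(s)=r(d,\lambda(s))^T\dot\lambda(s)\qquad\text{for all }d\in D(\lambda(s)). \tag{3.1}$$

*Proof.* By Lemma 2.2, $\|\hat d(s)\|^2\le\omega(s)$ almost everywhere, where $\omega=C(1+\sigma)\in L^2$. So every interval $I$ of length $\delta$ contains a point $s_I$ with

$$\|\hat d(s_I)\|^2\le\delta^{-1/2}\|\omega\|_{L^2(I)},\qquad\text{while}\qquad\|\lambda(s)-\lambda(s')\|\le\delta^{1/2}\|\dot\lambda\|_{L^2(I)}\quad(s,s'\in I). \tag{3.2}$$

Fix $s$, and let intervals $I\ni s$ shrink to $s$. Then $\|\hat d(s_I)\|\,\|\lambda(s_I)-\lambda(s)\|=O(\delta^{1/4})$, so $\nabla_dL(d(s_I),\lambda(s))\to0$. The range of an affine map is closed, hence $D(\lambda(s))\ne\emptyset$. Applying (2.3) with a fixed element of $D(\lambda(s))$, we also get $\psi(s_I)\to\psi(s)$.

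Now divide $[s',s'']$ into equal intervals $I_1,\dots,I_l$, and put $J=I_j\cup I_{j+1}$. In (2.3) the powers of $\delta$ from (3.2) cancel, and we obtain

$$|\psi(s_{I_{j+1}})-\psi(s_{I_j})|\le C\|\omega\|_{L^2(J)}\|\dot\lambda\|_{L^2(J)}\le C\int_J(\omega^2+\|\dot\lambda\|^2).$$

Summing over $j$ and letting $l\to\infty$ gives $|\psi(s'')-\psi(s')|\le2C\int_{s'}^{s''}(\omega^2+\|\dot\lambda\|^2)$. Thus $\psi$ is absolutely continuous.

Partition $(0,S)$ according to the rank of $H(\lambda(s))$. Only countably many points are isolated in their class. Take any other $s$ at which $\lambda$ and $\psi$ are differentiable, and a sequence $s_j\to s$, $s_j\neq s$, in its class. The pseudo-inverse is continuous on matrices of fixed rank, so each $d\in D(\lambda(s))$ is a limit of points $d_j\in D(\lambda(s_j))$. Dividing (2.3) by $s_j-s$ gives $\dot\psi=q(d)^T\dot\lambda$. Both $\pm\dot\lambda$ are tangent to $\Lambda$, so $\dot\lambda$ is orthogonal to $N(\lambda)$. This gives (3.1). ∎

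**Definition 3.2.** An *ascent curve* is a locally absolutely continuous map $\lambda:[0,\infty)\to\Lambda$, with $\dot\lambda\in L^2_{\rm loc}$, such that for almost every $s$

$$\dot\lambda(s)=r(d(s),\lambda(s))\qquad\text{for some }d(s)\in D(\lambda(s)).$$

Where $H$ is nonsingular, $\Psi$ is smooth and the equation says $\dot\lambda\in\nabla\Psi(\lambda)-N(\lambda)$. By monotonicity of $N$ and Gronwall's inequality, its forward solution is unique there. In the hard case the velocity must come from an actual stationary point, and convex combinations are not allowed. In particular, a curve cannot rest at a dual maximizer when there is a gap.

**Theorem 3.3.** *Along any ascent curve, $\psi(s)=\Psi(\lambda(s))$ is defined everywhere, is locally absolutely continuous, and satisfies $\dot\psi=\|\dot\lambda\|^2$. If $\psi$ is bounded above, there are $s_j\to\infty$ such that $d(s_j)$ converges to a feasible point with objective value $\lim\psi$. In all cases $\lim\psi\ge\Phi^*$.*

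*Proof.* The first statement is Lemma 3.1 with $\sigma=\|\dot\lambda\|$. If $\psi$ is bounded above, then $\int_0^\infty\|\dot\lambda\|^2<\infty$, so $\|\lambda(s)\|=O(\sqrt s)$. Since $1/s$ is not integrable, there are $s_j\to\infty$ with $s_j\|r(d(s_j),\lambda(s_j))\|^2\to0$. Apply Lemma 2.2 b) and pass to a subsequence. ∎

## 4. The Optimal Ascent Curve

Our main result is the following.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and (1.1) is feasible. Let $\lambda^0\in\Omega_0$ with $D(\lambda^0)\ne\emptyset$. Then there is an ascent curve with $\lambda(0)=\lambda^0$ such that*

$$\lambda(s)\in\Omega_0\cup\dots\cup\Omega_{m-1}\quad\text{for all }s,\qquad\qquad\Psi(\lambda(s))\uparrow\Phi^*\quad(s\to\infty).$$

For the proof we take a small sphere of multipliers at a solution of a regularized problem, and push it downhill in both variables. For topological reasons it must sweep over $\lambda^0$. The track of the point that does so, read backwards, is an approximate ascent curve.

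Put $\Psi_0=\Psi(\lambda^0)=\min_xL(x,\lambda^0)$. Let $P$ be the projection onto $\Lambda$. For each integer $k\ge1$ define, on all of $R^n\times R^m$,

$$L_k(x,\lambda)=L(x,\lambda)-\frac k2\|\lambda-P\lambda\|^2-\frac1{2k}\|\lambda-\lambda^0\|^2,$$

$$p_k=\nabla_\lambda L_k=q(x)-k(\lambda-P\lambda)-\frac1k(\lambda-\lambda^0). \tag{4.1}$$

The function $L_k$ is strongly concave in $\lambda$:

$$L_k(x,\mu)\le L_k(x,\lambda)+p_k(x,\lambda)^T(\mu-\lambda)-\frac1{2k}\|\mu-\lambda\|^2. \tag{4.2}$$

Hence $F_k(x)=\max_\lambda L_k(x,\lambda)$ is differentiable. It is coercive because $F_k\ge L_k(\cdot,\tilde\lambda)$. Let $\bar x$ minimize $F_k$, with value $v_k$ and maximizer $\bar\lambda$. Then $(\bar x,\bar\lambda)$ is a critical point of $L_k$, and every critical point has value at least $v_k$. For a global solution $d^*$ we have $\lambda^Tq(d^*)\le\|\lambda-P\lambda\|\,\|q(d^*)\|$. Therefore

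$$\Psi_0\le v_k\le\Phi^*+\frac{\|q(d^*)\|^2}{2k}. \tag{4.3}$$

We use the *descent flow*

$$\dot x=-k\nabla_xL,\qquad\dot\lambda=-\frac{p_k}{\max\{1,\|p_k\|/k\}}. \tag{4.4}$$

Its vector field is locally Lipschitz. It exists for all time, since $\|\dot\lambda\|\le k$ and the first equation is linear in $x$. Along it, $L_k$ decreases at a rate of at least

$$E_k=k\|\nabla_xL\|^2+\min\{\|p_k\|,k\}^2.$$

By (4.2) with $\mu=\tilde\lambda$, the set $\{L_k\le t,\ \|p_k\|\le1\}$ is compact. For $t<v_k$ it contains no critical point. Consequently

$$\inf\{E_k\mid L_k\le t\}>0\qquad\text{for every }t<v_k. \tag{4.5}$$

Let $\theta(\lambda)$ be the $m$-th smallest eigenvalue of $H(\lambda)$, with $\theta=+\infty$ if $m>n$. Let $\mathcal S$ be the unit sphere of $R^m$. The next lemma disposes of multipliers with too many negative eigenvalues.

**Lemma 4.2.** *Let $z\mapsto(x(z),\lambda(z))$ be Lipschitz on $\mathcal S$, and let $\eta>0$. Keeping $\lambda(z)$ fixed, we can deform $x$ continuously into a Lipschitz map $x'$ so that $L_k$ never exceeds its initial value at $z$ by more than $\eta$, and*

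$$L_k(x'(z),\lambda(z))<\Psi_0-1\qquad\text{whenever }\theta(\lambda(z))\le-1/k.$$

*Proof.* Let $Z$ be the compact set of $z$ with $\theta(\lambda(z))\le-1/k$. Call $v\in R^n$ *bad* if, for some $z\in Z$, the vector $\nabla_xL(x(z)+v,\lambda(z))$ is orthogonal to all eigenvectors of $H(\lambda(z))$ with negative eigenvalues.

Fix $z_0\in Z$. The negative eigenvalues at $z_0$ form a separated group, so nearby they define a Lipschitz spectral projector $\Pi(z)$ of constant rank $j\ge m$. The matrix $H(\lambda(z))$ is invertible on its range. A vector that is bad for such a $z$ therefore satisfies $\Pi(z)v=v_0(z)$, where $v_0$ is Lipschitz. Thus

$$v=v_0(z)+(I-\Pi(z))y\qquad\text{for some }y\in\ker\Pi(z_0).$$

The pairs $(z,y)$ have dimension $(m-1)+(n-j)<n$. Finitely many neighbourhoods cover $Z$, so the bad vectors form a null set.

Choose $v$ that is not bad, and so small that translating $x$ by $v$ raises $L_k$ by at most $\eta$ on the way. Then follow the linear flow $\dot x=-\nabla_xL(x,\lambda(z))$, which does not increase $L_k$. For $z\in Z$ the gradient has an exponentially growing component, so $L_k$ decreases to $-\infty$. By compactness, a single finite time suffices for all $z\in Z$. ∎

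**Lemma 4.3.** *For each $k$ there are a Lipschitz curve $\lambda_k$ with $\lambda_k(0)=\lambda^0$ and a piecewise continuous curve $x_k$, both defined on $[0,k]$, with the following properties. Here $\ell_k(s)=L_k(x_k(s),\lambda_k(s))$.*

a) *$\ell_k(0)\ge\Psi_0$ and $\ell_k\le v_k$.*

b) *$\|\dot\lambda_k\|^2\le E_k$ almost everywhere, and $\int_{s'}^{s''}E_k\le\ell_k(s'')-\ell_k(s')+2/k$ for $s'\le s''$.*

c) *Each $\lambda_k(s)$ is within distance $1/k$ of a point where $\theta>-1/k$.*

*Proof.* If $\bar\lambda=\lambda^0$, take the constant curve $(\bar x,\bar\lambda)$. Otherwise, choose $0<\rho<\min\{1,\|\bar\lambda-\lambda^0\|\}$ so small that $E_k\le k^{-2}$ on the image of

$$Y_\rho(z)=(\bar x,\bar\lambda+\rho z),\qquad z\in\mathcal S.$$

By (4.2), $L_k\le v_k-\rho^2/(2k)$ on this image. Put $\eta=\rho^2/(4k)$ and $t=v_k-\eta$.

Deform $Y_\rho$ in rounds. In round $j=1,2,\dots$, first apply Lemma 4.2 with tolerance $2^{-j}\eta$, and then follow (4.4) for time $k^{-2}$. The maps remain Lipschitz, and the deformation stays in $\{L_k\le t\}$. By (4.5), finitely many rounds produce a map $Y'$ into

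$$W=\{L_k<\Psi_0\}.$$

Note that $W$ contains no point with $\lambda=\lambda^0$.

We claim that the $\lambda$-component of this deformation takes the value $\lambda^0$. Suppose not. The $\lambda$-component of $Y_\rho$ is homotopic to a constant in $R^m\setminus\{\lambda^0\}$, so the same is then true of $Y'$.

On the other hand, by (4.2), increasing the radius deforms $Y_\rho$ within $\{L_k\le t\}$ into a map $Y_R$ into $W$ with $R>\|\bar\lambda-\lambda^0\|$. So $Y'$ and $Y_R$ are joined by a homotopy in $\{L_k\le t\}$. By (4.5), the flow (4.4) carries this whole homotopy into $W$ in finite time. Since $W$ is forward invariant, $Y'$ and $Y_R$ are homotopic in $W$. Their $\lambda$-components are therefore homotopic in $R^m\setminus\{\lambda^0\}$. This is impossible, because $z\mapsto\bar\lambda+Rz$ encloses $\lambda^0$ and is not homotopic to a constant there. The claim follows.

Take $z$ whose track reaches $\lambda=\lambda^0$, and stop at the first such moment. Run the track backwards, counting time only during the flow (4.4). The applications of Lemma 4.2 become jumps of $x$. After arriving at $Y_\rho(z)$, keep the curve constant. Finally restrict it to $[0,k]$.

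Property a) is clear. During the flow, $\dot\ell_k\ge E_k\ge\|\dot\lambda_k\|^2$. The jumps lower $\ell_k$ by at most $\eta\le1/k$ in total, and the constant part contributes at most $1/k$ to $\int E_k$. This proves b).

At each application of Lemma 4.2 on this track we have $\theta>-1/k$. Otherwise $L_k$ would drop below $\Psi_0-1$ and stay below $\Psi_0$, and $\lambda^0$ could not be reached. In one round $\lambda$ moves by at most $1/k$. This proves c). ∎

*Proof of Theorem 4.1.* By Lemma 4.3 and (4.3), the integrals $\int_0^k\|\dot\lambda_k\|^2$ are bounded. Along a subsequence, $\lambda_k\to\lambda$ locally uniformly and $\dot\lambda_k\to\dot\lambda$ weakly in $L^2_{\rm loc}$. The functions $\ell_k$ are uniformly bounded and within $2/k$ of nondecreasing functions. By Helly's theorem we may assume that they converge pointwise to a nondecreasing function $\ell\le\Phi^*$. Property c) gives $\theta(\lambda(s))\ge0$ for all $s$, which is the asserted bound on the negative eigenvalues.

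Put $\sigma(s)^2=\liminf_kE_k(x_k(s),\lambda_k(s))$. Fatou's lemma and weak lower semicontinuity give

$$\int_{s'}^{s''}\sigma^2\le\ell(s'')-\ell(s'),\qquad\int_{s'}^{s''}\|\dot\lambda\|^2\le\ell(s'')-\ell(s'). \tag{4.6}$$

Fix $s$ with $\sigma(s)<\infty$, and take a subsequence realizing the lower limit. Along it, $\nabla_xL\to0$ and $\limsup\|p_k\|\le\sigma(s)$. By (4.2) with $\mu=\tilde\lambda$, the values $L(x_k(s),\tilde\lambda)$ are bounded above. So we may assume that $x_k(s)\to d(s)$, and then $d(s)\in D(\lambda(s))$.

By (4.1), the vectors $k(\lambda_k-P\lambda_k)\in N(P\lambda_k)$ are bounded. Hence $\lambda(s)\in\Lambda$, both penalty terms in $L_k$ tend to zero, and these vectors have a cluster point in $N(\lambda(s))$. It follows that

$$\Psi(\lambda(s))=\ell(s),\qquad\|r(d(s),\lambda(s))\|\le\sigma(s)\qquad\text{for almost every }s.$$

By continuity $\lambda(s)\in\Lambda$ for all $s$, and Lemma 3.1 applies. So $\psi=\Psi\circ\lambda$ is locally absolutely continuous, and it equals $\ell$ almost everywhere. By (4.6), $\dot\psi\ge\sigma^2$ and $\dot\psi\ge\|\dot\lambda\|^2$ almost everywhere. With $r=r(d(s),\lambda(s))$, formula (3.1) now gives

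$$\|\dot\lambda-r\|^2=\|\dot\lambda\|^2+\|r\|^2-2\dot\psi\le0.$$

Thus $\lambda$ is an ascent curve with $\psi\le\Phi^*$. By Theorem 3.3, $\psi\uparrow\Phi^*$. ∎

Theorems 3.3 and 4.1 together give the following.

**Corollary 4.4.** *Let Assumption 2.1 hold, and let $\lambda^0\in\Omega_0$ with $D(\lambda^0)\neq\emptyset$. Problem (1.1) is feasible if and only if $\Psi$ is bounded above on some ascent curve starting at $\lambda^0$. In that case (1.4) holds. On every curve attaining the minimum in (1.4), some sequence $d(s_j)$ converges to a global solution.*

## 5. Convergence Properties

Without a constraint qualification an optimal multiplier need not exist. With the usual one, the curve converges.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, (1.1) is feasible and $\Lambda$ is semialgebraic. Suppose also that, at every global solution $d^*$,*

$$\nu\in\Lambda,\quad\nu^Tq(d^*)=0,\quad\nabla(\nu^Tq)(d^*)=0\qquad\Longrightarrow\qquad\nu=0. \tag{5.1}$$

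*Then every ascent curve with $\Psi(\lambda(s))\uparrow\Phi^*$ has finite length and converges to a Lagrange multiplier of a global solution.*

For equations and inequalities, (5.1) is the Mangasarian–Fromovitz condition. It holds for a CDT subproblem with a strictly feasible point.

*Proof.* First we show that there are $R,\epsilon>0$ such that

$$d\in D(\lambda),\quad\Psi(\lambda)\le\Phi^*,\quad\|\lambda\|\ge R\qquad\Longrightarrow\qquad\|\lambda\|\,\|r(d,\lambda)\|\ge\epsilon.$$

Otherwise there are such pairs with $\|\lambda_j\|\to\infty$ and $\|\lambda_j\|\|r_j\|\to0$. By Lemma 2.2 b), a subsequence of $d_j$ tends to a global solution. A cluster point of $\lambda_j/\|\lambda_j\|$ then violates (5.1).

Consequently, when $\|\lambda(s)\|\ge R$,

$$\frac d{ds}\log\|\lambda\|\le\frac{\|\dot\lambda\|}{\|\lambda\|}\le\frac{\|\dot\lambda\|^2}{\epsilon}=\frac{\dot\psi}{\epsilon}.$$

So the curve lies in some ball $\|\lambda\|\le R'$.

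Next we use the Łojasiewicz inequality of [6, Theorem 3.1]. Let $f$ be subanalytic, with closed domain on which it is continuous. Then near each critical point $z_0$ we have $|f-f(z_0)|^\gamma\le C\operatorname{dist}(0,\partial f)$ for some $\gamma<1$. We apply this to $-L$ plus the indicator function of $R^n\times\Lambda$. When $d\in D(\lambda)$, the distance on the right is $\|r(d,\lambda)\|$.

The pairs with $\lambda\in\Lambda$, $d\in D(\lambda)$, $\|\lambda\|\le R'$, $\|r\|\le1$ and $L\le\Phi^*$ form a compact set. Those with $r=0$ are critical points with $L=\Phi^*$. Near the others, $\|r\|$ is bounded away from zero. A finite covering therefore gives $\gamma\in(0,1)$ and $C$ such that $(\Phi^*-\psi)^\gamma\le C\|\dot\lambda\|$ almost everywhere.

While $\psi<\Phi^*$, it follows that $\|\dot\lambda\|\le C\dot\psi\,(\Phi^*-\psi)^{-\gamma}$, which is integrable. If $\psi$ reaches $\Phi^*$, the curve is constant afterwards. So $\lambda(s)$ converges to some $\lambda^*$. The sequence in the proof of Theorem 3.3 gives a global solution $d^*\in D(\lambda^*)$, and $r(d^*,\lambda^*)=0$ by lower semicontinuity. ∎

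In particular, under these hypotheses the component of $\{\lambda\in\Omega_0\cup\dots\cup\Omega_{m-1}\mid\Psi(\lambda)\le\Phi^*\}$ that contains $\lambda^0$ also contains an optimal multiplier. A dual search loses nothing by ignoring all other components.

## 6. The CDT Subproblem

In this section the constraints are (1.2), and some $d$ satisfies $q(d)<0$. Let $\lambda^+$ maximize $\Psi$ on $\Omega_0$. We assume that $\Psi(\lambda^+)<\Phi^*$, so that the second stage of [13] is needed. The following description of this case is known.

**Theorem 6.1** (Chen & Yuan [11], Ai & Zhang [2]). *Both components of $\lambda^+$ are positive, and the null space of $H(\lambda^+)$ is spanned by a unit vector $u$. The line $D(\lambda^+)$ contains points $d_\pm$ with $(\lambda^+)^Tq(d_\pm)=0$ and $q_1(d_-)<0<q_1(d_+)$.*

The function $L_+=L(\cdot,\lambda^+)$ is constant in the direction $u$ and strictly convex on $u^\perp$. Write

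$$q(y+\tau u)=q(y)+\tau b(y)+\tau^2a,\qquad a=\tfrac12(1,\|A^Tu\|^2)^T,$$

$$K_y=\{q(y+\tau u)+\omega a\mid\tau\in R,\ \omega\ge0\}.$$

If $a$ and $b(y)$ are independent, $K_y$ is the closed convex region bounded by a parabola. Otherwise it is a half-line. In both cases its boundary is $\{q(y+\tau u)\mid\tau\in R\}$. We call $y$ *inner* if $0$ is an interior point of $K_y$.

**Lemma 6.2.** *If $L_+(y)<\Phi^*$, then $y$ is inner.*

*Proof.* The origin lies strictly between $q(d_-)$ and $q(d_+)$. This chord is not parallel to $a$, because $a^T\lambda^+>0$. So $d_+$ is inner.

The set of inner points is open. If $y$ is a limit of inner points, then $0\in K_y$, because the first component of $q(y+\tau u)+\omega a=0$ bounds $\tau$ and $\omega$. If such a $y$ is not inner, then $q(y+\tau u)=0$ for some $\tau$, and $L_+(y)=\Phi(y+\tau u)\ge\Phi^*$. Hence the inner points are open and closed in the convex set $\{L_+<\Phi^*\}$, which contains $d_+$. ∎

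For $w\in R^2$ with $w^Ta<0$, let $t_w<\infty$ be the largest $t$ with $\lambda^++tw\ge0$. Define

$$\bar q_w(y)=\max_\tau w^Tq(y+\tau u)=w^Tq(y)+\frac{(w^Tb(y))^2}{4|w^Ta|}, \tag{6.1}$$

$$\psi_w(t)=\inf_{y\perp u}\{L_+(y)+t\,\bar q_w(y)\},\qquad\phi(w)=\max_{0\le t\le t_w}\psi_w(t).$$

The expression in braces equals $\max_\tau L(y+\tau u,\lambda^++tw)$. For $t>0$ its Hessian is the Schur complement of the negative pivot $u^THu=2t\,w^Ta$. Hence $\psi_w(t)$ is finite exactly when $\lambda^++tw$ lies in $\Omega_1$ and in the domain of $\Psi$, and then $\psi_w(t)=\Psi(\lambda^++tw)$. Moreover $\psi_w$ is concave. If $\psi_w(t')$ is finite, then $H(\lambda^++tw)$ is nonsingular for $0<t<t'$.

Thus $\phi(w)$ is the maximum of the dual function along a ray in $\Omega_1$, on which it is concave.

**Theorem 6.3.** *Under the assumptions of this section, $\Phi^*=\inf\{\phi(w)\mid w^Ta=-1\}$.*

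*Proof.* Yuan's lemma [20] states that if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of them is positive semi-definite. After homogenization it gives

$$\phi(w)=\inf_y\max\{L_+(y),\ L_+(y)+t_w\bar q_w(y)\}. \tag{6.2}$$

Suppose that $L_+(y)<\Phi^*$, so that $y$ is inner. The multiplier $\lambda'=\lambda^++t_ww$ has a zero component, say the $i$-th. The only recession direction of $K_y$ is $a$, so the negative $i$-th coordinate axis meets the boundary of $K_y$. This gives a feasible $d=y+\tau u$ with $\lambda'^Tq(d)=0$. Then

$$\Phi^*\le\Phi(d)=L(d,\lambda')\le L_+(y)+t_w\bar q_w(y).$$

By (6.2), $\phi(w)\ge\Phi^*$.

Conversely, let $d^*$ be a global solution and $b=b(d^*)$. For $w^Ta=-1$, formula (6.1) gives

$$\psi_w(t)\le L(d^*,\lambda^++tw)+\tfrac t4(w^Tb)^2\le\Phi^*+\tfrac14t_w(w^Tb)^2.$$

Unless $b$ is a nonzero multiple of $a$, we can choose $w\perp b$. In the remaining case $w^Tb$ is constant on the line $w^Ta=-1$, and $t_w\to0$ as one component of $w$ tends to $-\infty$. ∎

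By (6.2), $\phi$ is upper semicontinuous. So one-dimensional concave maximizations along any dense sequence of rays give upper bounds whose infimum is $\Phi^*$.

Finally, we show that an ascent curve from $\lambda^+$ makes only one choice below the optimal value.

**Theorem 6.4.** *Under the assumptions of this section, let $\lambda(\cdot)$ be an ascent curve with $\lambda(0)=\lambda^+$. For all $s>0$ with $\Psi(\lambda(s))<\Phi^*$, both components of $\lambda(s)$ are positive, $H(\lambda(s))$ is nonsingular with exactly one negative eigenvalue, and $\dot\lambda=\nabla\Psi(\lambda)$. At least one ascent curve from $\lambda^+$ converges to a multiplier of a global solution.*

*Proof.* Let $U$ be the set of $\lambda\in\Omega_0\cup\Omega_1$ for which some $d\in D(\lambda)$ satisfies $L_+(d)<\Psi(\lambda)<\Phi^*$. Take such a pair and put $w=\lambda-\lambda^+$, so that $w^Tq(d)=\Psi(\lambda)-L_+(d)>0$.

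The point $d$ is inner, so $a$ and $b(d)$ are independent. Stationarity in the direction $u$ gives $w^Tb(d)=0$, hence $w^Ta\ne0$. If $w^Ta>0$, then $q(d)$ would minimize the linear form $w^T(\cdot)$ on $K_d\ni0$, contrary to $w^Tq(d)>0$. So $w^Ta<0$ and $\bar q_w(d)=w^Tq(d)>0$.

For $t\le1$ we get $\psi_w(t)\le L_+(d)+t\bar q_w(d)\le\Psi(\lambda)<\Phi^*\le\phi(w)$. The maximum of $\psi_w$ is therefore attained at some $t>1$. It follows that $\lambda>0$ and that $H(\lambda)$ is nonsingular with one negative eigenvalue. In particular, $U$ is open.

Next let $\lambda_j\in U$, $\lambda_j\to\lambda\ne\lambda^+$ and $\Psi(\lambda_j)\to v<\Phi^*$. We show that $\lambda\in U$. Write $d_j=y_j+\tau_ju$ with $y_j\perp u$, and put $w_j=\lambda_j-\lambda^+\to w\neq0$. Since $L_+(y_j)<\Psi(\lambda_j)$, a subsequence of $y_j$ tends to some $y$ with $L_+(y)\le v$. This $y$ is inner.

The numbers $\bar q_{w_j}(y_j)=\Psi(\lambda_j)-L_+(y_j)$ are bounded. By (6.1), $w^Ta=0$ would force $w^Tb(y)=0$, which is impossible. So $w^Ta<0$, and $\tau_j=-w_j^Tb(y_j)/(2w_j^Ta)$ converges. The limit $d\in D(\lambda)$ satisfies $\Psi(\lambda)=v=L_+(d)+\bar q_w(y)$, and $\bar q_w(y)>0$ because $y$ is inner. Thus $\lambda\in U$.

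Now consider the open interval $I$ of $s>0$ with $\psi(s)<\Phi^*$. There are no KKT points below $\Phi^*$, so $\psi$ is strictly increasing on $I$ and $\lambda(s)\ne\lambda^+$. The set $\{s\in I\mid\lambda(s)\in U\}$ is therefore open and closed in $I$.

This set is also nonempty. Near $\lambda^+$ we have $r=q$, and $H$ has at most one negative eigenvalue. For a set of small $s$ of positive measure, $(\lambda-\lambda^+)^Tq(d)=\frac12\frac d{ds}\|\lambda-\lambda^+\|^2>0$, and then $\lambda(s)\in U$. Hence $\lambda(s)\in U$ on all of $I$.

The last statement follows from Theorems 4.1 and 5.1. ∎

## 7. Examples

**Example 7.1.** Consider the one-dimensional CDT subproblem

$$\min\ -d^2+2d\qquad\text{s.t.}\quad|d|\le2,\quad|d-2|\le1,$$

adapted from [20]. Its solution is $d^*=2$, with $\Phi^*=0$. We have

$$H=\lambda_1+\lambda_2-2,\qquad\Psi=-2\lambda_1+\tfrac32\lambda_2-\frac{2(1-\lambda_2)^2}{H}.$$

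The dual maximizer is $\lambda^+=(1,1)^T$, with $\Psi(\lambda^+)=-\frac12$. On the line $\lambda_1=1$, the point $d=2$ is stationary, $q=(0,-\frac12)^T$ and $\Psi=-\lambda_2/2$. So

$$\lambda(s)=(1,\ \max\{2-s/2,0\})^T$$

is an ascent curve. It starts in $\Omega_0$, passes through $\lambda^+$ at $s=2$, and closes the gap at $s=4$.

The exit from $\lambda^+$ is not unique. For $\lambda>0$ and $H\neq0$, the system (1.3) becomes

$$\dot H=d^2-2d-\tfrac12,\qquad H\dot d=-(d-2)(d^2-d+\tfrac32).$$

A one-parameter family of local solutions, with $d-2\sim C|H|^7$, leaves $\lambda^+$. The curve above has $C=0$.

**Example 7.2.** Theorem 4.1 depends on the functions being quadratic. Minimize $\frac14(d^2-1)^2$ subject to $d=0$, so that $\Phi^*=\frac14$ and $L(\cdot,\lambda)$ is coercive for every $\lambda$. Stationary pairs satisfy

$$\lambda=d-d^3,\qquad L=\tfrac14+\tfrac12d^2-\tfrac34d^4.$$

Suppose that, along a solution of (1.3), the stationary value $\psi$ is absolutely continuous, satisfies $\dot\psi=\dot\lambda^2=d^2$, starts below $\frac14$ and never exceeds $\frac14$. While $\psi<\frac14$ we have $d^2>\frac23$. So $\psi$ reaches $\frac14$ in finite time, and at that time $|\lambda|=\frac13\sqrt{2/3}$. Afterwards $\dot\psi=0$ forces $d=0$ and $\lambda=0$, which contradicts the continuity of $\lambda$.
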